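# A Short Proof of Linear Regret in KL-Constrained Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region policy optimization (TRPO) limits the KL divergence between successive policies. Lazić et al. (2021) showed that, with noisy rewards, exact TRPO has linear expected regret on a two-armed bandit. We give a simpler proof, consisting of one application of the Cauchy–Schwarz inequality and one explicit feasible policy. It has no case distinctions and never solves the constrained problem. The resulting bound is twice the original one, and its leading constant is optimal. We also determine exactly when their companion lemma on one-step improvement holds, and show that the policies almost surely have no limit.

## 1 Introduction

Approximate policy iteration improves a policy using estimated values, so its behavior depends on how the update responds to estimation error. TRPO (Schulman et al., 2015) chooses the policy that looks best within a KL ball around the current one. With two actions, this choice depends only on the sign of the estimated reward gap. Lazić et al. (2021) used this observation to prove a linear lower bound on regret, which is the main theorem of their paper (their Lemma 2).

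Their proof bounds the probability of a wrong sign and the damage that a wrong sign causes. Each bound comes from locating a worst case: first over the number of pulls of each arm, and then over the current policy. This suggests a question:

> *Can both bounds be obtained without locating a worst case?*

We show that they can. The mean reward vector of a phase has the same length whichever arms are pulled, and this length bounds the probability of a wrong sign. Moreover, every trust region contains a mixture of the current policy and the bad arm, with weights that depend only on the radius. TRPO moves at least as far as this mixture. The outline remains that of Lazić et al.; our contribution is to replace both of its steps. The whole proof is Appendix B, which needs only the definitions in Section 2.

## 2 Preliminaries

We use the bandit model of Lazić et al. (2021). An instance is a pair $\mathcal G=(\Delta,\sigma)$ of positive numbers. The arms have means $r(0)=-\Delta/2$ and $r(1)=\Delta/2$. Pulling $a_t$ yields $r_t=r(a_t)+z_t$, where the $z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$.

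Time is divided into phases of $\tau\ge1$ rounds. Given the earlier phases, the actions of phase $k$ are drawn i.i.d. from a policy $\pi_k$, independently of the noise in that phase. The initial policy is arbitrary.

The estimate $\widehat\Delta_k$ is the empirical mean of arm 1 minus that of arm 0, both computed within phase $k$. An arm that was not pulled has empirical mean zero. Thus, if $N_k(a)$ counts the pulls of arm $a$ in the phase,

$$
\widehat\Delta_k=\sum_{t\in\text{phase }k}w_tr_t,\qquad w_t=\frac{2a_t-1}{N_k(a_t)}. \tag{1}
$$

The vector $w$ is nonzero and is determined by the actions. In particular, $\widehat\Delta_k\neq0$ almost surely. For a radius $\eta>0$, the TRPO update is

$$
\pi_{k+1}\in\arg\max_\pi\big\{\widehat\Delta_k\,\pi(1):\ D_{\rm KL}(\pi_k\|\pi)\le\eta\big\}, \tag{2}
$$

where $D_{\rm KL}(\pi_k\|\pi)=\sum_{a:\pi_k(a)>0}\pi_k(a)\log\frac{\pi_k(a)}{\pi(a)}$.

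The expected regret is

$$
\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\Big(\frac\Delta2-r_t\Big)=\Delta\sum_{t=1}^T\mathbb P(a_t=0).
$$

We write $\delta_a$ for the policy that always pulls $a$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Throughout,

$$
p=\Phi\Big(-\frac{\sqrt\tau\,\Delta}{2\sigma}\Big).
$$

## 3 Related work

### 3.1 Constrained policy updates

The only earlier proof of the regret bound that we know is in Appendix B of Lazić et al. (2021). Its first step conditions on $N_k(1)=n$, expresses the probability of a wrong sign through the unweighted sum of the noise, and minimizes over $n$. That expression is not correct for the estimator (1): at $n=\tau$ it equals $1-p$, whereas the true probability is $p$. The conclusion is nevertheless correct. A direct repair treats $n\in\{0,\tau\}$ separately and otherwise minimizes the variance $\sigma^2(1/n+1/(\tau-n))$.

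The second step asserts, without proof, that after a wrong sign $\pi_{k+1}(1)$ is largest when $\pi_k(1)=1$. It then solves (2) in that case. The assertion is true, and can be obtained by studying how the solution of (2) depends on $\pi_k$. Filippi et al. (2010) analyze linear optimization over a KL ball through its Lagrangian. Wang et al. (2019) and Y. Li et al. (2026) study the extreme probability ratios in such a ball, and the latter prove that these are monotone in the old probability. Our regret proof needs neither the analysis of pull counts nor any comparison between different trust regions.

The tools we use instead are classical. Our Gaussian estimate is the matched-filter calculation of signal detection. Our feasible policy has the form of the conservative policy iteration update of Kakade and Langford (2002). The fact that $q\ge c\pi$ implies $D_{\rm KL}(\pi\|q)\le\log(1/c)$ is the dominance bound of Bayesian prediction (see Hutter, 2005). In policy optimization, it has been used to pass from ratio bounds to KL bounds (Z. Li et al., 2026, Lemma B.2). Here it gives a lower bound on the size of a TRPO step.

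### 3.2 Regularized policy updates

With a KL penalty in place of the constraint, the policy depends on the sum of all past estimates. This underlies the regret analysis of Politex (Abbasi-Yadkori et al., 2019) and the error averaging studied by Vieillard et al. (2020). Such updates can still fail with on-policy samples: Mei et al. (2021) show that natural policy gradient can commit to a suboptimal action. The failure of (2) is of a different kind, since its policies never settle.

## 4 Convergence and regret

We begin with a single update. Lemma 1 of Lazić et al. (2021) states that if $\pi_k(1)>1-\sqrt{\eta/8}$, then on some instance the update gives no improvement in expectation. The exact threshold turns out not to depend on $\eta$.

**Lemma 1.** *Fix $\eta>0$, $\tau\ge1$ and $\theta\in[0,1]$. If $\theta>1/2$, then on every instance with $\Delta/\sigma$ sufficiently small,*

$$
\mathbb E[\pi_{k+1}(1)\mid\pi_k(1)=\theta]<\theta .
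$$

*If $\theta\le1/2$, this expectation exceeds $\theta$ on every instance.*

See Appendix A for the proof. When the noise is large, TRPO picks the two ends of the feasible interval almost equally often. For $\theta>1/2$, that interval extends further below $\theta$ than above it.

For $\eta\le2$, Lemma 1 contains the original statement. For $\eta>2$, the original hypothesis admits the uniform policy, for which the conclusion is false. The restriction $\theta>1/2$, which the original proof also uses, is therefore necessary. That proof replaces pull counts by their expectations and treats a Pinsker bound as the exact step size. Appendix A works with (1) and (2) as stated.

We now turn to the main result, whose proof does not use Lemma 1.

**Lemma 2 (Linear regret).** *For every instance $\mathcal G=(\Delta,\sigma)$, every $\eta>0$, and all integers $T\ge\tau\ge1$, TRPO satisfies*

$$
\mathbb E[R_T]\ \ge\ \Delta\,\Phi\Big(-\frac{\sqrt\tau\,\Delta}{2\sigma}\Big)\,(1-e^{-\eta})\,(T-\tau).
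$$

The bound of Lazić et al. has $\Delta/2$ in place of the leading $\Delta$, so it follows at once.

Appendix B contains the proof. Geometrically, the reward vectors that give a wrong sign form a half-space whose boundary passes through the origin. The mean reward vector is always at distance $\sqrt\tau\Delta/2$ from the origin, so this half-space has probability at least $p$. After a wrong sign, TRPO transfers at least a fraction $1-e^{-\eta}$ of the good arm's probability to the bad arm, because that transfer is always feasible.

The same two observations have further consequences, proved in Appendix C.

**Corollary 3.** *For every instance, every $\eta>0$ and every $\tau\ge1$:*

*(a) almost surely, the sequence $(\pi_k)$ has no limit;*

*(b) $\limsup_{T\to\infty}\mathbb E[R_T]/T\le\Delta\big(p+(\tau+1)e^{-\eta}\big)$.*

As $\eta\to\infty$, the lower and upper bounds on long-run regret per round both tend to $\Delta p$. Hence the bound in Lemma 2 cannot be multiplied by any absolute constant greater than one.

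## 5 Discussion

A KL constraint is meant to keep updates small, but exact optimization under it also forces a minimum step. On two arms, TRPO moves at least as far as conservative policy iteration with mixing weight $1-e^{-\eta}$, however weak the evidence. A phase of fixed length points the wrong way with probability at least $p$, and linear regret follows.

The proof of Lemma 2 uses only that $w$ is nonzero and is determined by the earlier phases and the current actions. The same bound therefore holds for every linear estimator with this property, including the usual importance-weighted one.

---

# Supplementary material

## A Proof of Lemma 1

Condition on $\pi_k(1)=\theta$, and let $f$ be the probability that $\widehat\Delta_k<0$. Given the actions, (1) is Gaussian with mean $\frac\Delta2\sum_t|w_t|$ and standard deviation $\sigma\|w\|$. So $f$ is a finite weighted average of terms $\Phi(-c\Delta/\sigma)$, where neither the weights nor the constants $c>0$ depend on the instance. Hence $f<1/2$, and $f\to1/2$ as $\Delta/\sigma\to0$.

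Let $d(y)=D_{\rm KL}(\pi_k\|\pi)$ for $\pi(1)=y$. The set $\{y\in[0,1]:d(y)\le\eta\}$ is an interval $[\ell,u]$ with $\ell<u$, and

$$
\mathbb E[\pi_{k+1}(1)\mid\pi_k(1)=\theta]=f\ell+(1-f)u .
$$

This exceeds the midpoint $(\ell+u)/2$ and tends to it as $\Delta/\sigma\to0$. It suffices to show that the midpoint is below $\theta$ when $\theta>1/2$. By the symmetry between the arms, it is then above $\theta$ when $\theta<1/2$, and it equals $\theta$ when $\theta=1/2$.

For $\theta=1$, the interval is $[e^{-\eta},1]$ and the claim is clear. For $1/2<\theta<1$, put $s=u-\theta\in(0,1-\theta)$ and $v(y)=y(1-y)$. We have $d(\theta)=0$ and $d'(y)=(y-\theta)/v(y)$. Also $v(\theta-x)-v(\theta+x)=2x(2\theta-1)>0$ for $x>0$. Therefore

$$
d(\theta-s)=\int_0^s\frac{x\,dx}{v(\theta-x)}<\int_0^s\frac{x\,dx}{v(\theta+x)}=d(u)\le\eta .
$$

By continuity $\ell<\theta-s$, that is, $(\ell+u)/2<\theta$. ∎

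## B Proof of Lemma 2

Condition on the earlier phases and the actions of phase $k$, and call this information $\mathcal H_k$. The reward vector of the phase is $m+z$, where $z\sim\mathcal N(0,\sigma^2I_\tau)$ and each entry of $m$ is $\pm\Delta/2$. Since $\widehat\Delta_k=\langle w,m+z\rangle$, the Cauchy–Schwarz inequality gives

$$
\mathbb P(\widehat\Delta_k<0\mid\mathcal H_k)=\Phi\Big(-\frac{\langle w,m\rangle}{\sigma\|w\|}\Big)\ge\Phi\Big(-\frac{\|m\|}{\sigma}\Big)=p. \tag{3}
$$

The policy $q=e^{-\eta}\pi_k+(1-e^{-\eta})\delta_0$ satisfies $\pi_k\le e^\eta q$, so $D_{\rm KL}(\pi_k\|q)\le\eta$. When $\widehat\Delta_k<0$, the update maximizes $\pi(0)$ among feasible policies, and so

$$
\pi_{k+1}(0)\ge q(0)\ge1-e^{-\eta}. \tag{4}
$$

Thus each of the $T-\tau$ rounds after the first phase pulls arm 0 with probability at least $p(1-e^{-\eta})$. Hence $\mathbb E[R_T]\ge\Delta\,p\,(1-e^{-\eta})(T-\tau)$. ∎

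## C Proof of Corollary 3

Let $b_k$ be the arm with the lower empirical mean in phase $k$. The first inequality in (4), and its counterpart with the arms exchanged, give

$$
\pi_{k+1}(b_k)\le e^{-\eta}\pi_k(b_k). \tag{5}
$$

(a) The calculation in (3) also applies to $-w$. So each arm equals $b_k$ with probability at least $p$, given the earlier phases. The probability that a given arm fails to do so in $n$ specified consecutive phases is at most $(1-p)^n$. Almost surely, then, each arm equals $b_k$ infinitely often. By (5), a limit $\pi$ would satisfy $\pi(a)\le e^{-\eta}\pi(a)$ for both arms. Summing gives $1\le e^{-\eta}$, a contradiction.

(b) Let $k\ge2$. By (5), $\pi_k(b_{k-1})\le e^{-\eta}$, so phase $k$ uses both arms with probability at most $\tau e^{-\eta}$. If it uses only one arm, then $w$ is a positive multiple of $m$ and (3) is an equality. Hence $\mathbb P(\widehat\Delta_k<0)\le p+\tau e^{-\eta}$. When $\widehat\Delta_k>0$, (5) gives $\pi_{k+1}(0)\le e^{-\eta}$. It follows that

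$$
\mathbb E[\pi_{k+1}(0)]\le p+(\tau+1)e^{-\eta}.
$$

The first two phases contribute at most $2\tau\Delta$ to the expected regret. Summing over the remaining rounds, dividing by $T$ and letting $T\to\infty$ proves the claim. ∎
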